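# GRADIENT CLUSTER OVERLAP: THE EXACT THRESHOLD FOR OPTIMIZING INDEPENDENTLY OF FREQUENCY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spectral descent, the idealized form of Muon, learns rare and frequent gradient clusters at the same speed when they have orthogonal column spaces and orthogonal row spaces. Real layers do not have this property, and a rare cluster may overlap with clusters that outweigh it by any factor. We determine how much overlap can be tolerated. Let θ and φ be the angles by which a cluster departs from column and row orthogonality with the others. If θ + φ < π/2, spectral descent optimizes every cluster at a rate independent of the frequencies, the number of clusters and the dimension. This holds for smooth losses whose gradient subspaces move during training. If θ + φ > π/2, no deterministic algorithm that observes averaged gradients to finite relative accuracy has such a guarantee, whatever its memory or computation. The spectral update gives every cluster a fraction cos(θ + φ) of its largest possible first-order progress, and no update rule guarantees a larger positive fraction. The analysis extends to long tails. With random directions in dimension d and Zipf frequencies, a constant number of steps at batch size b fits the min(b, d) most frequent clusters, up to logarithmic factors.

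## 1 INTRODUCTION

Imbalanced frequencies are a leading explanation for the gap between gradient descent and normalized optimizers (Kunstner et al., 2024). Anonymous (2027) found such imbalance inside hidden layers, where per-sample gradients fall into nearly orthogonal clusters of very different sizes. They also explained how spectral descent (Carlson et al., 2015) and Muon (Jordan et al., 2024) can respond to it. If the clusters are exactly row- and column-orthogonal, their frequencies affect only the singular values of the gradient, which the update discards. Analyses of imbalanced classification and associative memory use similar orthogonal structure (Vasudeva et al., 2025; Wang et al., 2026; Li et al., 2026).

The measurements of Anonymous (2027) support this assumption only in part. Column overlap is often small, but row overlap is substantial, and they leave a theory under relaxed assumptions open. Such a theory does not follow by continuity. An overlap of $10^{-2}$ with a cluster that is $10^4$ times more frequent is far larger than the signal of the rare cluster. Convergence bounds for the average loss do not help either, since they lose a factor $1/\pi_k$ when applied to a cluster of frequency $\pi_k$.

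We therefore ask: how much can clusters overlap before their frequencies must affect optimization, and could another optimizer tolerate more overlap than spectral descent?

### 1.1 CONTRIBUTIONS

We show that there is a sharp threshold, reached when the column and row overlaps add up to a right angle, and that spectral descent attains it.

**Progress under overlap.** We prove that the spectral update gives each cluster a fraction $\cos(\theta+\phi)$ of the first-order progress it would make if trained alone, for all frequencies (Theorem 1). The bound tolerates an arbitrary remainder that is small in spectral norm. Its constant is optimal among all update rules (Proposition 1).

**A threshold for optimization.** Below the threshold, spectral descent has frequency-independent rates on every cluster, for convex and non-convex losses (Theorem 2). Our main result is the converse (Theorem 3). Above the threshold, for any number of steps, every deterministic algorithm can be forced to leave constant error on some cluster. Below it, the same construction shows that the step count of spectral descent has the optimal dependence on the distance to the threshold.

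**Long tails and batch size.** We treat mini-batch training with arbitrarily many clusters in random directions. The number of clusters guaranteed to be fit in a few steps grows linearly with the batch size until it reaches the width, up to logarithmic factors (Theorem 4).

## 2 OVERLAP IN GRADIENTS AND FREQUENCY IMBALANCE

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_*$ for the nuclear norm and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. If $G=U\Sigma V^\top$ is a compact singular value decomposition, then $\operatorname{polar}(G)=UV^\top$, with $\operatorname{polar}(0)=0$.

Consider a cluster with gradient $A$. A step in the direction $-Q$, with $\|Q\|\le1$, decreases its loss at the rate $\langle A,Q\rangle\le\|A\|_*$. We call $\langle A,Q\rangle/\|A\|_*$ the *margin* of the cluster.

**Definition 1** (Overlap)**.** *Let $\theta,\phi\in[0,\pi/2)$. Matrices $G_1,\dots,G_m$ have overlap at most $(\theta,\phi)$ if the following holds for every $k$. Each unit vector in the column space of $G_k$ has a projection of length at most $\sin\theta$ on the sum of the other column spaces. The same holds for row spaces, with $\sin\phi$.*

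The spectral alignment assumption of Anonymous (2027) corresponds to $\theta=\phi=0$. In the next result, $A$ is one weighted cluster, $B$ collects clusters of arbitrary size, and $N$ is an unstructured remainder.

**Theorem 1.** *Let $A\ne0$ and $B$ have overlap at most $(\theta,\phi)$, and suppose that $\nu:=\operatorname{rank}(A)\|N\|/\|A\|_*\le1$. Then*

$$\langle A,\operatorname{polar}(A+B+N)\rangle\ \ge\ \big(\cos(\theta+\phi)-3\nu\log(e/\nu)\big)\|A\|_*,$$

*where the last term is zero if $\nu=0$. In particular, if $G_1,\dots,G_m$ have overlap at most $(\theta,\phi)$, then for all positive weights $\pi_1,\dots,\pi_m$ and every $k$,*

$$\Big\langle G_k,\operatorname{polar}\Big(\sum_j\pi_jG_j\Big)\Big\rangle\ \ge\ \cos(\theta+\phi)\,\|G_k\|_*. \tag{1}$$

*Proof sketch.* The progress on $A$ is at least the amount by which adding $A$ increases the nuclear norm. The part of $A$ outside the row and column spaces of $B$ contributes at least $\cos\theta\cos\phi\,\|A\|_*$. The part inside them removes at most $\sin\theta\sin\phi\,\|A\|_*$. Neither quantity depends on the size of $B$. A resolvent calculation controls $N$; see Appendix A.1. □

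The margin in (1) is positive exactly when $\sin^2\theta+\sin^2\phi<1$. Separation on one side can therefore compensate for overlap on the other. With orthogonal columns, any row overlap $\phi<\pi/2$ is allowed.

Sign descent has no such tolerance. The orthogonal gradients $(1,a)$ and $(a,-1)$ are almost axis-aligned for small $a>0$. Yet if $\pi_2<a\pi_1$, the sign of their average is $(1,1)$, and the step moves the second cluster uphill.

### 2.1 No update rule has a better margin

Other rules could transform the singular values differently, for example by amplifying the small ones beyond the large ones. This cannot improve the guarantee, because one gradient is compatible with many arrangements of clusters.

**Proposition 1.** *For every $\gamma'>\max\{\cos(\theta+\phi),0\}$ there is a square matrix $G$ with the following property. For every $Q$ with $\|Q\|\le1$, the matrix $G$ is a sum of rank-one clusters with overlap at most $(\theta,\phi)$, one of which has margin less than $\gamma'$.*

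The proof is in Appendix A.2. The proposition concerns a single update. An optimizer with memory might still learn how the clusters interact and correct for it, and we consider this next.

## 3 CLUSTER OVERLAP AND OPTIMIZATION DYNAMICS

We minimize $\mathcal L(W)=\sum_{k=1}^m\pi_k\mathcal L_k(W)$ over matrices $W$, with arbitrary positive frequencies $\pi_k$, and ask for guarantees on every $\mathcal L_k$. We use the following running example.

**Example 1.** *Given matrices with $\|A_k\|_*=1$ and targets $|y_k|\le1$, let*

$$\mathcal L_k(W)=f_k(e_k(W)),\qquad e_k(W)=\langle A_k,W\rangle-y_k,$$

*where $f_k$ is differentiable and $f_k'(e)$ has the sign of $e$.*

The square loss with $A_k=u_kv_k^\top$ and orthonormal directions gives the model problem of Anonymous (2027). Our lower bound uses the Huber loss $h$, defined by $h(0)=0$ and $h'(e)=\max\{-1,\min\{e,1\}\}$. Both losses satisfy the next condition with $L=1$.

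**Condition 1** (Smoothness)**.** *For all $k$, $W$ and $W'$,*
$$\mathcal L_k(W')\le\mathcal L_k(W)+\langle\nabla\mathcal L_k(W),W'-W\rangle+\tfrac L2\|W'-W\|^2.$$

**Condition 2** (Averaged gradients of relative accuracy $\delta$)**.** *A query at $W$ returns $\widehat G=X\,\nabla\mathcal L(W)\,Y$, where $\|X-I\|\le\delta$ and $\|Y-I\|\le\delta$. The matrices $X$ and $Y$ are unknown and may change between queries.*

This is the multiplicative error model of Eisenstat and Ipsen (1995). It amounts to slightly perturbing the inputs and backpropagated vectors of the layer. It preserves every singular value to relative accuracy $O(\delta)$, so it does not erase rare clusters.

**Assumption 1** (Bounded overlap)**.** *At each $W$, the gradients $\nabla\mathcal L_1(W),\dots,\nabla\mathcal L_m(W)$ have overlap at most $(\theta,\phi)$.*

The assumption only compares gradients at the same point. The subspaces may move during training, and the problem need not split into independent parts.

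### 3.1 Impact on spectral descent

**Theorem 2.** *Suppose that Condition 2 and Assumption 1 hold with $\gamma:=\cos(\theta+\phi)-9\delta>0$. Let $W_0=0$ and $Q_t=\operatorname{polar}(\widehat G_t)$. The following bounds hold for every cluster $k$ and every $T\ge1$.*

*(a) In Example 1, the updates $W_{t+1}=W_t-(1+\gamma)^{-(t+1)}Q_t$ give*
$$|e_k(W_T)|\le(1+\gamma)^{-T}.$$

*(b) Under Condition 1, with convex losses, the updates $W_{t+1}=(1-\eta_t)W_t-\eta_t(R/\gamma)Q_t$ with $\eta_t=2/(t+2)$ give*
$$\mathcal L_k(W_T)-\min_{\|W\|\le R}\mathcal L_k(W)\le\frac{8LR^2}{\gamma^2(T+2)}.$$

*(c) Under Condition 1, with $\mathcal L_k(0)-\inf\mathcal L_k\le\Delta$, the updates $W_{t+1}=W_t-\sqrt{2\Delta/(LT)}\,Q_t$ give*
$$\frac1T\sum_{t<T}\|\nabla\mathcal L_k(W_t)\|_*\le\frac1\gamma\sqrt{\frac{2L\Delta}{T}}.$$

*Proof sketch.* By Theorem 1, $Q_t$ is a steepest direction for all clusters at once, up to the factor $\gamma$. Standard arguments then apply to each cluster separately. Part (a) uses geometric step sizes (Goffin, 1977). Part (b) reads weight decay as a Frank–Wolfe step (Jaggi, 2013; Pethick et al., 2025). See Appendix B. □

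The bounds and step sizes do not involve the frequencies, the number of clusters or the dimension. The frequencies may even change between steps. For every $\theta+\phi<\pi/2$, the theorem applies once $\delta$ is small enough.

### 3.2 Impact on all other optimizers

A *deterministic algorithm with $T$ queries* chooses each query point, and then its output, as an arbitrary function of the previous answers. It may know the dimension, the angles and the frequencies, and its iterates may have any size. This covers full-batch Adam, Muon with momentum, Shampoo and quasi-Newton updates, with any schedule.

Write $c=\cos\theta\cos\phi$ and $s=\sin\theta\sin\phi$, so that $c-s=\cos(\theta+\phi)$, and define

$$\varepsilon_T(\theta,\phi)=\Big(1+\frac1s\sum_{i=0}^{T-1}\Big(\frac cs\Big)^i\Big)^{-1}.$$

**Theorem 3.** *Let $\theta,\phi\in(0,\pi/2)$, $\delta>0$, $T\ge1$ and $0<\varepsilon<\varepsilon_T(\theta,\phi)$. For every deterministic algorithm with $T$ queries, there are an instance of Example 1 with the Huber loss and answers satisfying Condition 2 such that:*

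1. *Assumption 1 holds;*
2. *some $W^*$ with $\|W^*\|\le2+\tan\theta$ fits every cluster exactly;*
3. *the output $W$ satisfies $\max_k|e_k(W)|>\varepsilon$.*

*The overlap between any two individual clusters can also be made arbitrarily small.*

*Proof sketch.* We place the clusters on a tree, with the most frequent at the leaves. Each cluster overlaps with an average of its many children, so it barely affects any one of them. Because the children are much more frequent, a small relative error hides this overlap in the averaged gradient. The algorithm can then act on each cluster only through one coordinate. Moving that coordinate changes the cluster's prediction with gain $c$, while moving the coordinates of its children changes it with gain $s$. An adversary keeps the sign of this interference undetermined on all but one new level per query. The correction needed is thus multiplied by $s/c=\tan\theta\tan\phi$ at each level. See Appendix C. □

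**Above the threshold.** If $\theta+\phi>\pi/2$, then $s>c$ and

$$\varepsilon_T>\frac{|\cos(\theta+\phi)|}{1+|\cos(\theta+\phi)|}\qquad\text{for every }T.$$

No number of steps guarantees a small error. The instances are convex and 1-smooth, and their minimizers are bounded independently of $T$. Hence no deterministic algorithm extends Theorem 2(a) or 2(b) past the threshold, even with a slower rate.

**Below the threshold.** If $\gamma_0=\cos(\theta+\phi)>0$, then $\varepsilon_T\ge\gamma_0(1+\gamma_0/s)^{-T}$. Let $T^*(\varepsilon)$ be the smallest number of queries with which a deterministic algorithm guarantees $\max_k|e_k|\le\varepsilon$ in Example 1. For $0<\delta\le\gamma_0/18$ and $\varepsilon<1$, the two theorems give

$$\frac{s}{\gamma_0}\log\frac{\gamma_0}{\varepsilon}\ \le\ T^*(\varepsilon)\ \le\ \Big\lceil\frac3{\gamma_0}\log\frac1\varepsilon\Big\rceil .$$

The upper bound is achieved by spectral descent. It is optimal up to a constant whenever $\varepsilon\le\gamma_0^2$ and both angles are bounded away from zero.

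**Pairwise orthogonality is not enough.** The hard instances satisfy any pairwise relaxation of row and column orthogonality, however small the tolerance. Similarity matrices with small off-diagonal entries therefore cannot by themselves certify a rate independent of the frequencies and problem size. The overlap with the other clusters taken together is what has to be controlled.

**Limitations.** For fixed angles above the threshold and fixed $\delta,\varepsilon$, our instances have size and frequency ratio $\exp(O(T^2))$. They locate the threshold, but do not measure the slowdown on Zipf data. The construction needs $\delta>0$, since two generic exact gradients in Example 1 reveal the cluster subspaces by simultaneous diagonalization (Leurgans et al., 1993). Theorem 3 does not cover randomized algorithms. At $\theta+\phi=\pi/2$ it gives only an error of order $1/T$, and we leave that case open.

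## 4 LONG TAILS AND BATCH SIZE

Assumption 1 allows at most $d$ nonzero cluster gradients in a $d\times d$ layer. The remainder in Theorem 1 lifts this restriction. Only the large clusters need to be separated, and the rest of the tail enters through its spectral norm.

Consider Example 1 with the square loss $e^2/2$ and $A_k=u_kv_k^\top$, where all $u_k,v_k$ are independent and uniform on the unit sphere of $\mathbb R^d$, with $d\ge20$. The number of clusters $m$ and the probabilities $\pi_1\ge\dots\ge\pi_m$ are arbitrary. At each step, $G_t$ is the average gradient of $b$ fresh independent samples. Let $K=\lfloor d/20\rfloor$ and $M=\sum_{j>K}\pi_j$.

**Theorem 4.** *There is an absolute constant $C$ such that the following holds. For $\varepsilon\in(0,1)$, run $T=\lceil5\log(2/\varepsilon)\rceil$ steps of $W_{t+1}=W_t-(4/5)^{t+1}\operatorname{polar}(G_t)$ from $W_0=0$. With probability at least $1-CT/d$, we have $|e_k(W_T)|\le\varepsilon$ for all $k\le K$ such that*

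$$\pi_k\ge\frac C\varepsilon\Big(\frac Md+\frac{\log d}{b}\Big).$$

*Proof sketch.* With high probability, a given set of $d/10$ random clusters has overlap at most $(\pi/6,\pi/6)$. The remaining clusters spread their weight over $d$ directions, whatever their residuals. Theorem 1 then gives margin $1/4$ to every cluster in the statement whose residual is at least $\varepsilon/2$. See Appendix D. □

Under Zipf's law, $\pi_k\propto1/k$, the theorem covers all clusters up to a rank of order

$$\frac{\varepsilon}{\log m}\min\Big\{d,\ \frac b{\log d}\Big\}.$$

Larger batches thus keep improving the guarantee until $b$ is of order $d\log d$. By comparison, a stable step of gradient descent reduces the residual of cluster $k$ by a fraction at most $2/k$, even with orthogonal clusters and the full batch. It fits only $O(T)$ clusters in $T$ steps.

## 5 DISCUSSION

The ability of spectral descent to ignore frequencies extends well beyond orthogonal clusters. It lasts until the two overlap angles sum to a right angle. Past that point, no deterministic method using averaged gradients of finite relative accuracy has this ability in the worst case.

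The closest work is Anonymous (2027), whose result for spectral descent concerns $\theta=\phi=0$ with fixed subspaces. Zhou et al. (2026) argue that Muon makes task contributions more balanced. Theorem 1 gives a sharp condition under which its update is a common descent direction in the sense of Fliege and Svaiter (2000), without access to individual task gradients. Kim et al. (2026) study random embeddings under the cross-entropy loss. They show that one smoothed spectral step classifies more than $d$ items correctly, and they analyze further steps under a thresholded approximation of the gradient. Theorem 4 instead follows the exact iterates and bounds regression errors. Zhang and Lin (2026) and Hübler et al. (2026) prove optimality results for Muon that concern stationarity of the average loss, rather than the worst cluster.

Our proofs use the subdifferential of the nuclear norm (Watson, 1992) and the resisting-oracle method (Nemirovski and Yudin, 1983). The insensitivity of the polar factor to small multiplicative errors is known in numerical analysis (Li, 1997). It remains to extend Theorem 2 to momentum and approximate orthogonalization, and to measure the two angles in trained networks.

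## REFERENCES

Anonymous (2027). "Gradient Cluster Imbalance: Why Large Batches Favor Normalized Optimizers". Under review at *ICLR*.

Carlson, D., E. Collins, Y.-P. Hsieh, L. Carin, and V. Cevher (2015). "Preconditioned spectral descent for deep learning". In: *NeurIPS*.

Eisenstat, S. and I. Ipsen (1995). "Relative perturbation techniques for singular value problems". In: *SIAM Journal on Numerical Analysis* 32.

Fliege, J. and B. Svaiter (2000). "Steepest descent methods for multicriteria optimization". In: *Mathematical Methods of Operations Research* 51.

Goffin, J.-L. (1977). "On convergence rates of subgradient optimization methods". In: *Mathematical Programming* 13.

Hübler, F., T. Pethick, and S. Sra (2026). *Free Heavy-Tailed Lunch for Muon: A Theoretical Justification of Empirical Success*. arXiv:2606.14560.

Jaggi, M. (2013). "Revisiting Frank–Wolfe: Projection-free sparse convex optimization". In: *ICML*.

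Jordan, K., et al. (2024). *Muon: An Optimizer for Hidden Layers in Neural Networks*. Blog post.

Kim, J., E. Nichani, D. Wu, A. Bietti, and J. D. Lee (2026). *Sharp Capacity Scaling of Spectral Optimizers in Learning Associative Memory*. arXiv:2603.26554.

Kunstner, F., A. Milligan, R. Yadav, M. Schmidt, and A. Bietti (2024). "Heavy-tailed class imbalance and why Adam outperforms gradient descent on language models". In: *NeurIPS*.

Leurgans, S., R. Ross, and R. Abel (1993). "A decomposition for three-way arrays". In: *SIAM Journal on Matrix Analysis and Applications* 14.

Li, B., K. Wang, H. Zhong, P. Lu, and L. Wang (2026). *Muon in Associative Memory Learning: Training Dynamics and Scaling Laws*. arXiv:2602.05725.

Li, R.-C. (1997). "Relative perturbation bounds for the unitary polar factor". In: *BIT* 37.

Nemirovski, A. and D. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

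Pethick, T., et al. (2025). "Training deep learning models with norm-constrained LMOs". In: *ICML*.

Vasudeva, B., P. Deora, Y. Zhao, V. Sharan, and C. Thrampoulidis (2025). *How Muon's Spectral Design Benefits Generalization: A Study on Imbalanced Data*. arXiv:2510.22980.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, S., et al. (2026). "Muon Outperforms Adam in Tail-End Associative Memory Learning". In: *ICLR*.

Watson, G. A. (1992). "Characterization of the subdifferential of some matrix norms". In: *Linear Algebra and its Applications* 170.

Zhang, J. and T. Lin (2026). *Tight Complexity of Muon under Heavy-Tailed Noise*. arXiv:2605.18528.

Zhou, Z., L. Cao, P. Wu, P. Zhao, and C. Miao (2026). *Delve into the Applicability of Advanced Optimizers for Multi-Task Learning*. arXiv:2604.08939.

# APPENDIX

## A PROOFS FOR A SINGLE UPDATE

### A.1 Proof of Theorem 1

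Define $F(Z)=\|A+Z\|_*-\|Z\|_*$ and let $Q=\operatorname{polar}(A+B+N)$. Then

$$\langle A,Q\rangle=\|A+B+N\|_*-\langle B+N,Q\rangle\ge F(B+N).$$

The first claim follows from the next two lemmas. Inequality (1) is the case $A=\pi_kG_k$, $B=\sum_{j\ne k}\pi_jG_j$ and $N=0$.

**Lemma 1.** $F(B)\ge\cos(\theta+\phi)\|A\|_*$.

*Proof.* Let $P$ and $P'$ be the orthogonal projections on the column and row spaces of $B$. Put $A^\perp=(I-P)A(I-P')$ and $Z=\operatorname{polar}(B)+\operatorname{polar}(A^\perp)$. The two terms of $Z$ have orthogonal column spaces and orthogonal row spaces, so $\|Z\|\le1$. Therefore

$$\|A+B\|_*\ge\langle A+B,Z\rangle\ge\|B\|_*+\|A^\perp\|_*-\|PAP'\|_*.$$

Let $A=U\Sigma V^\top$ be a compact singular value decomposition. Since $\|PU\|\le\sin\theta$ and $\|P'V\|\le\sin\phi$, we have $\|PAP'\|_*\le\sin\theta\sin\phi\,\|A\|_*$. The matrices $(I-P)U$ and $(I-P')V$ have left inverses of norms at most $1/\cos\theta$ and $1/\cos\phi$. Applying them to $A^\perp$ recovers $\Sigma$, so $\|A^\perp\|_*\ge\cos\theta\cos\phi\,\|A\|_*$. □

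**Lemma 2.** $|F(B+N)-F(B)|\le3\nu\log(e/\nu)\|A\|_*$.

*Proof.* Let $r=\operatorname{rank}(A)$, $a=\|A\|_*/r$ and $\tau=\|N\|=\nu a$. We may assume $\tau>0$. For a matrix $Z$ and $\lambda>0$, put

$$\widetilde Z=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix},\qquad R_Z=(\widetilde Z-i\lambda I)^{-1},\qquad\text{so that }\|R_Z\|\le1/\lambda.$$

The nonzero eigenvalues of $\widetilde Z$ are $\pm\sigma_j(Z)$, and $\int_0^\infty\log(1+\sigma^2/\lambda^2)\,d\lambda=\pi\sigma$. Hence

$$F(Z)=\frac1\pi\int_0^\infty F_\lambda(Z)\,d\lambda,\qquad F_\lambda(Z)=\log\frac{|\det(\widetilde A+\widetilde Z-i\lambda I)|}{|\det(\widetilde Z-i\lambda I)|}.$$

We bound the integrand in two ways. First,

$$F_\lambda(Z)=\log|\det(I+\widetilde AR_Z)|=-\log|\det(I-\widetilde AR_{A+Z})|.$$

The inequality $|\det(I+H)|\le\prod_j(1+\sigma_j(H))$ and concavity of the logarithm give, for every $Z$,

$$|F_\lambda(Z)|\le2r\log(1+a/\lambda). \tag{2}$$

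Second, along $Z=B+tN$, the derivative of $F_\lambda(Z)$ in $t$ is $\operatorname{Re}\operatorname{tr}[(R_{A+Z}-R_Z)\widetilde N]$. The matrix $R_{A+Z}-R_Z=-R_{A+Z}\widetilde AR_Z$ has rank at most $2r$, spectral norm at most $2/\lambda$ and nuclear norm at most $2ra/\lambda^2$. Thus

$$|F_\lambda(B+N)-F_\lambda(B)|\le\tau\min\{4r/\lambda,\ 2ra/\lambda^2\}. \tag{3}$$

Use (2) on $(0,\tau)$, where $1+a/\lambda\le2a/\lambda$, and use (3) on $(\tau,a)$ and $(a,\infty)$. This yields

$$\pi|F(B+N)-F(B)|\le4r\tau\Big(1+\log\frac2\nu\Big)+4r\tau\log\frac1\nu+2r\tau\le9r\tau\log\frac e\nu.$$

Since $r\tau=\nu\|A\|_*$ and $9/\pi<3$, the lemma follows. □

### A.2 Proof of Proposition 1

In this proof $e_j$ denotes a standard basis vector. In $\mathbb R^2$, let $u=(\sin\theta,\cos\theta)$ and $v=(-\sin\phi,\cos\phi)$. For $\omega>0$, the two terms of $H=e_1e_1^\top+\omega uv^\top$ have overlap $(\theta,\phi)$, and $\det H>0$.

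As $\omega\to0$, there are rotations $R_1,R_2\to I$ such that $R_1^\top HR_2$ is a positive multiple of $\operatorname{diag}(1,\rho)$, with $\rho>0$. The diagonal entries $-s'$ and $c'$ of $R_1^\top uv^\top R_2$ tend to $-\sin\theta\sin\phi$ and $\cos\theta\cos\phi$. Fix $\omega$ so small that $c'>0$ and $\zeta:=\gamma'-\max\{c'-s',0\}>0$.

Let $G=\operatorname{diag}(1,\rho,\dots,\rho^{m-1})$. Suppose that some $Q$ with $\|Q\|\le1$ gives margin at least $\gamma'$ to every cluster in every admissible decomposition of $G$. The set of such $Q$ is convex. It is also invariant under conjugation by diagonal sign matrices, since these fix $G$. By averaging, we may take $Q=\operatorname{diag}(q_1,\dots,q_m)$.

The decomposition of $G$ into its diagonal entries gives $0<q_k\le1$. For each $k<m$, another admissible decomposition replaces entries $k$ and $k+1$ by the rotated and rescaled terms of $H$. It gives $c'q_{k+1}-s'q_k\ge\gamma'$, so

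$$c'(q_{k+1}-q_k)\ge\gamma'-(c'-s')q_k\ge\zeta .$$

Since $c'\le1$, we get $q_m>(m-1)\zeta$. This is impossible for large $m$. □

## B PROOF OF THEOREM 2 FOR SPECTRAL DESCENT

Write $G_k=\nabla\mathcal L_k(W_t)$. We first show that

$$\langle G_k,Q_t\rangle\ge\gamma\|G_k\|_*. \tag{4}$$

A matrix within $\delta$ of the identity turns any vector by an angle of at most $\arcsin\delta$. The matrices $XG_jY$ therefore have overlap at most $(\theta+2\arcsin\delta,\ \phi+2\arcsin\delta)$. Because $\gamma>0$, we have $\delta<1/9$, and these two angles sum to less than $\pi/2$. Moreover, $\|XG_kY-G_k\|_*\le(2\delta+\delta^2)\|G_k\|_*$. Applying (1) to the matrices $XG_jY$ gives

$$\langle G_k,Q_t\rangle\ge\big(\cos(\theta+\phi)-4\arcsin\delta-2(2\delta+\delta^2)\big)\|G_k\|_*\ge\gamma\|G_k\|_*.$$

**Part (a).** Let $\rho_t=(1+\gamma)^{-t}$ and suppose that $|e_k(W_t)|\le\rho_t$, which holds at $t=0$. The residual changes by at most $\rho_{t+1}$. If it is nonzero, (4) shows that it moves in the direction of zero by at least $\gamma\rho_{t+1}$. Hence

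$$|e_k(W_{t+1})|\le\max\{\rho_t-\gamma\rho_{t+1},\ \rho_{t+1}\}=\rho_{t+1}.$$

**Part (b).** Put $\rho=R/\gamma$. By induction, $\|W_t\|\le\rho$. Fix $W$ with $\|W\|\le R$ and let $D_t=\mathcal L_k(W_t)-\mathcal L_k(W)$. By (4) and convexity,

$$\langle G_k,-\rho Q_t-W_t\rangle\le-R\|G_k\|_*-\langle G_k,W_t\rangle\le\langle G_k,W-W_t\rangle\le-D_t.$$

Condition 1 gives $D_{t+1}\le(1-\eta_t)D_t+2L\rho^2\eta_t^2$. Since $\eta_0=1$, induction gives $D_T\le8L\rho^2/(T+2)$ for $T\ge1$.

**Part (c).** With step size $\eta$, Condition 1 and (4) give

$$\mathcal L_k(W_{t+1})\le\mathcal L_k(W_t)-\eta\gamma\|G_k\|_*+L\eta^2/2.$$

Sum over $t<T$ and substitute $\eta=\sqrt{2\Delta/(LT)}$. □

## C PROOF OF THEOREM 3 FOR ARBITRARY ALGORITHMS

### C.1 A family of instances

Choose $0<\theta'<\theta$, $0<\phi'<\phi$ and $0<\zeta\le\cos\theta'\sin\phi'$ such that $\varepsilon+\zeta<\varepsilon_T(\theta',\phi')$. Throughout this appendix, $c=\cos\theta'\cos\phi'$ and $s=\sin\theta'\sin\phi'$. Choose an integer $n>T$ so large that

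$$\kappa:=(n-T)^{-1/2}\le\min\{\cos\theta'-\cos\theta,\ \cos\phi'-\cos\phi\}.$$

The clusters are the $m$ nodes of a complete $n$-ary tree. The leaves have level 1 and the root has level $T+1$. We write $\ell(k)$ for the level of $k$ and $\operatorname{ch}(k)$ for its children. The frequencies are $\pi_k\propto\omega^{\ell(k)}$, for a small $\omega$ specified in Appendix C.3.

Let $q=2n(T+1)+1$ and $r=2^q$. The weight matrix has size $mr\times mr$. Each node $k$ has its own block of $r$ coordinates, with inclusion matrix $E_k\in\mathbb R^{mr\times r}$.

An instance is specified by the following data:

- a sign $\sigma_k$ for each node;
- an orthogonal $r\times r$ matrix $O_j$ and a weight $w_j=\sigma_j|w_j|$ for each non-root node, where $|w_j|\le\kappa^2$ and $\sum_{j\in\operatorname{ch}(k)}|w_j|=1$ for each non-leaf $k$;
- a target $y_k\in\sigma_k[1-\zeta,1]$ for each leaf, and $y_k\in[0,\zeta]$ for each other node.

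For a leaf, let $U_k=V_k=E_k$. For any other node, let

$$S_k=\sum_{j\in\operatorname{ch}(k)}\sqrt{|w_j|}\,E_jO_j,\qquad S'_k=-\sigma_k\sum_{j\in\operatorname{ch}(k)}\sigma_j\sqrt{|w_j|}\,E_jO_j,$$

$$U_k=\cos\theta'\,E_k+\sin\theta'\,S_k,\qquad V_k=\cos\phi'\,E_k+\sin\phi'\,S'_k.$$

All of these matrices have orthonormal columns. We set $A_k=U_kV_k^\top/r$, so that $\|A_k\|_*=1$.

**Lemma 3.** *Every such instance satisfies claims 1 and 2 of Theorem 3. In addition, $\|U_j^\top U_k\|\le\kappa$ and $\|V_j^\top V_k\|\le\kappa$ for $j\ne k$.*

*Proof.* The product $U_j^\top U_k$ vanishes unless one node is a child of the other, and it then has norm at most $\kappa$. The same holds for $V$. Increasing $n$ makes these pairwise overlaps arbitrarily small.

*Overlap.* Let $a_j=1$ for leaves and $a_j=\cos\theta'$ otherwise. Define $Z_j=E_j/a_j$ at the root. For a node $j$ with parent $k$, define

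$$Z_j=\big(E_j-\sin\theta'\sqrt{|w_j|}\,Z_kO_j^\top\big)/a_j.$$

The matrix $E_j^\top U_l$ equals $a_jI$ if $l=j$, equals $\sin\theta'\sqrt{|w_j|}\,O_j$ if $l=k$, and vanishes otherwise. By induction from the root, $Z_j^\top U_l$ is $I$ if $l=j$ and zero otherwise.

The number $\mu=\max_j\|Z_j\|$ satisfies $\mu\le(1+\kappa\mu)/\cos\theta'$, so $1/\mu\ge\cos\theta'-\kappa\ge\cos\theta$. Let $\xi$ be a unit vector and let $z$ lie in the sum of the column spaces of the $U_l$ with $l\ne j$. Then $Z_j^\top(U_j\xi-z)=\xi$, so $\|U_j\xi-z\|\ge\cos\theta$. This bounds the column overlap by $\theta$. The argument for rows is the same. Each cluster gradient is a multiple of $A_k$, so Assumption 1 holds.

*Minimizer.* Consider

$$W^*=\sum_{j\text{ leaf}}y_jE_jE_j^\top+\sum_{k\text{ not a leaf}}\alpha_kE_kS_k'^\top .$$

The first sum has norm at most 1. It fits all leaves and contributes at most $s$ in absolute value to any other prediction. Next, $\langle A_l,E_kS_k'^\top\rangle$ equals $\cos\theta'\sin\phi'$ if $l=k$ and vanishes otherwise. Indeed, for $l\ne k$, the product $U_l^\top E_k$ is nonzero only when $l$ is the parent of $k$, and in that case $S_k'^\top V_l=0$.

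All clusters can therefore be fit with $|\alpha_k|\le(\zeta+s)/(\cos\theta'\sin\phi')\le1+\tan\theta$. The terms of the second sum have orthogonal column spaces and orthogonal row spaces, so its norm is $\max_k|\alpha_k|$. □

### C.2 The adversary

Let $W^1,\dots,W^T$ be the queries and $W^{T+1}$ the output. Define the block averages $x^t_k=\operatorname{tr}(E_k^\top W^tE_k)/r$. Define linear functions

$$p_k(x)=x_k\quad\text{for leaves},\qquad p_k(x)=c\,x_k-\sigma_ks\sum_{j\in\operatorname{ch}(k)}w_jx_j\quad\text{otherwise}.$$

The adversary answers as if $\langle A_k,W^t\rangle=p_k(x^t)$. At the end it chooses the matrices $O_j$ to make this true. Put $\beta=\min\{\delta,1\}/3$ and $\lambda_t=\zeta(\beta/4)^t$. On receiving query $t\le T$, it takes three steps.

**Step 1: fix the weights and signs of level $t$.** For each group of $n$ siblings at level $t$, consider the vectors in $[-1,1]^n$ orthogonal to the restrictions of $x^1,\dots,x^t$ to that group. An extreme point of this polytope has at least $n-t$ coordinates equal to $\pm1$. Normalize one such point in $\ell_1$ to obtain weights with $|w_j|\le\kappa^2$. Let $\sigma_j$ be the sign of $w_j$, with $\sigma_j=1$ if $w_j=0$.

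This rule ensures that $p_k(x^t)=c\,x^t_k$ for every node of level greater than $t$, whatever is chosen later. For all other nodes, $p_k$ is already fixed. The adversary therefore knows every $p_k(x^t)$.

**Step 2: narrow the targets.** Each target is currently confined to an interval of length $\lambda_{t-1}$, starting from the intervals in Appendix C.1. Let $z_k$ be an endpoint farthest from $p_k(x^t)$. Keep the subinterval of length $\lambda_t$ that contains $z_k$, and put $\widehat g_k=h'(p_k(x^t)-z_k)$.

Every remaining target $y_k$ is at distance at least $\lambda_{t-1}/4$ from $p_k(x^t)$. Since $h'$ is 1-Lipschitz, the number $g_k=h'(p_k(x^t)-y_k)$ satisfies

$$\lambda_T\le|g_k|\le1,\qquad|\widehat g_k-g_k|\le\beta|g_k|. \tag{5}$$

**Step 3: answer.** With $c_k=1$ for leaves and $c_k=c$ otherwise, return

$$\widehat G=\frac1r\sum_k\pi_kc_k\widehat g_k\,E_kE_k^\top .$$

**Completing the instance.** After seeing the output, choose the sign of the root so that $\sigma_{\rm root}\,x^{T+1}_{\rm root}\le0$. Choose any targets in the remaining intervals.

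To choose the $O_j$, take $q$ anticommuting symmetric orthogonal matrices of size $r=2^q$, for example

$$\Gamma_i=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(q-i)} .$$

The matrix $\sum_i\xi_i\Gamma_i$ is orthogonal for every unit vector $\xi\in\mathbb R^q$. Process the children $j$ of each node $k$ in order. For all $t\le T+1$ and all earlier siblings $i$, require

$$\operatorname{tr}(E_k^\top W^tE_jO_j)=\operatorname{tr}(O_j^\top E_j^\top W^tE_k)=0,$$

$$\operatorname{tr}(O_i^\top E_i^\top W^tE_jO_j)=\operatorname{tr}(O_j^\top E_j^\top W^tE_iO_i)=0 .$$

These are at most $2n(T+1)<q$ homogeneous linear equations in $O_j$. They have a solution of the above form. All cross terms in $\operatorname{tr}(U_k^\top W^tV_k)$ now vanish, which leaves

$$\langle A_k,W^t\rangle=p_k(x^t)\qquad\text{for all }k\text{ and all }t\le T+1. \tag{6}$$

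### C.3 The answers have relative accuracy δ

Fix a query. Let $U$ be the square matrix whose block columns are $E_k$ for leaves and $U_k/\cos\theta'$ otherwise. Define $V$ in the same way, using $\phi'$. When nodes are ordered by level, both matrices are block upper triangular with identity diagonal blocks. Their norms, and those of their inverses, are bounded in terms of $m,\theta',\phi'$ only.

By (6), the true gradient is

$$G=UDV^\top,\qquad D=\frac1r\sum_k\pi_kc_kg_k\,E_kE_k^\top .$$

By (5), $D$ is invertible and $\widehat G=\Lambda D$ for a diagonal matrix with $\|\Lambda-I\|\le\beta$. Direct multiplication gives

$$G=X_0DY_0,\qquad X_0=(D^{-1}VD)^\top,\qquad Y_0=V^{-\top}(D^{-1}UD)V^\top .$$

The nonzero off-diagonal blocks of $U$ and $V$ lie at positions $(j,k)$ with $j\in\operatorname{ch}(k)$. Conjugation by $D$ multiplies such a block by $\pi_kc_kg_k/(\pi_jc_jg_j)$, whose absolute value is at most $\omega/\lambda_T$.

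Hence $X_0,Y_0\to I$ as $\omega\to0$, uniformly over all queries and all choices of the adversary. We can thus fix $\omega$ before the algorithm starts so that $\|\Lambda X_0^{-1}-I\|\le\delta$ and $\|Y_0^{-1}-I\|\le\delta$. Since $\widehat G=(\Lambda X_0^{-1})\,G\,Y_0^{-1}$, Condition 2 holds.

### C.4 The output has a large residual

Define $x^*_k=\sigma_k(s/c)^{\ell(k)-1}$. Since $\sum_{j\in\operatorname{ch}(k)}w_j\sigma_j=1$, we have $p_k(x^*)=\sigma_k$ at leaves and $p_k(x^*)=0$ elsewhere. In both cases, $|p_k(x^*)-y_k|\le\zeta$.

Suppose that $|e_k(W^{T+1})|\le\varepsilon$ for all $k$. By (6), $|p_k(x^{T+1}-x^*)|\le\varepsilon+\zeta$ for all $k$. Let $d_\ell$ be the largest value of $|x^{T+1}_k-x^*_k|$ at level $\ell$. Then

$$d_1\le\varepsilon+\zeta,\qquad c\,d_{\ell+1}\le\varepsilon+\zeta+s\,d_\ell .$$

Iterating gives

$$\Big(\frac cs\Big)^Td_{T+1}\le(\varepsilon+\zeta)\Big(1+\frac1s\sum_{i=0}^{T-1}\Big(\frac cs\Big)^i\Big)=\frac{\varepsilon+\zeta}{\varepsilon_T(\theta',\phi')}<1.$$

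But the choice of the root's sign gives $d_{T+1}\ge|x^*_{\rm root}|=(s/c)^T$. This contradiction proves claim 3, and Lemma 3 gives the other claims. □

## D PROOF OF THEOREM 4 FOR MINI-BATCHES

The step sizes sum to at most 4, so $|e_j(W_t)|\le5$ for all $j$ and $t$.

Fix a step. Let $\widehat\pi_j$ be the empirical frequencies in its batch and let $\widehat M=\sum_{j>K}\widehat\pi_j$. Let $H$ contain the indices $j\le K$, together with the $K$ other indices of largest empirical frequency, or all of them if there are fewer. Then $|H|\le d/10$, and $\widehat\pi_j\le\widehat M/K$ for $j\notin H$.

We use three events. They depend only on the batch and the directions, which are independent, and do not involve the iterates.

**Frequencies.** By Chernoff bounds, with probability at least $1-2/d$, we have $\widehat M\le2M+(\log d)/b$, and $\widehat\pi_k\ge\pi_k/2$ for all $k\le K$ with $b\pi_k\ge16\log d$.

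**Overlap.** Condition on the batch. For $k\in H$, the vector $u_k$ is independent of the span of the other $u_j$ with $j\in H$, which has dimension at most $d/10$. By concentration on the sphere, its projection on that span has length greater than $1/2$ with probability $e^{-\Omega(d)}$. The same holds for $v_k$. With probability $1-O(1/d)$, the clusters in $H$ therefore have overlap at most $(\pi/6,\pi/6)$.

**Tail.** Condition on the batch again, and assume $\widehat M>0$, since otherwise there is no tail. For a fixed unit vector $\xi$, the even moments of $\sqrt d\,\langle u_j,\xi\rangle$ are at most those of a standard Gaussian. Thus $\mathbb E\exp(\lambda d\langle u_j,\xi\rangle^2)\le e^{2\lambda}$ for $0\le\lambda\le1/4$. Taking $\lambda=K\widehat\pi_j/(4\widehat M)$ for each $j\notin H$ and applying Markov's inequality gives

$$\mathbb P\Big(\sum_{j\notin H}\widehat\pi_j\langle u_j,\xi\rangle^2>\frac{16\widehat M}K\Big)\le e^{K/2-4d}.$$

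The sphere has a $1/4$-net with at most $9^d$ points, and the norm of a positive semidefinite matrix is at most twice the maximum of its quadratic form on this net (Vershynin, 2018, Chapter 4). Hence $\|\sum_{j\notin H}\widehat\pi_ju_ju_j^\top\|\le32\widehat M/K$ with probability at least $1-e^{-d}$. The same holds for the $v_j$.

All these events hold at all $T$ steps with probability $1-O(T/d)$. On them, the Cauchy–Schwarz inequality shows that $N=\sum_{j\notin H}\widehat\pi_je_j(W_t)u_jv_j^\top$ satisfies

$$\|N\|\le\frac{160\widehat M}K\le C_1\Big(\frac Md+\frac{\log d}b\Big)$$

for an absolute constant $C_1$.

Take $C\ge\max\{16,400C_1\}$, large enough also for the probability bound, and let $k$ be a cluster covered by the theorem. If $|e_k(W_t)|\ge\varepsilon/2$, then $A=\widehat\pi_ke_k(W_t)u_kv_k^\top$ has $\|A\|_*\ge\pi_k\varepsilon/4\ge100\|N\|$. Apply Theorem 1, with $B$ the weighted sum of the other cluster gradients in $H$. The margin of cluster $k$ is at least

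$$\cos(\pi/3)-0.03\log(100e)>1/4.$$

Let $\rho_t=(4/5)^t$. At step $t$ the residual changes by at most $\rho_{t+1}$. If its magnitude is at least $\varepsilon/2$, it moves in the direction of zero by at least $\rho_{t+1}/4=\rho_t-\rho_{t+1}$. By induction, $|e_k(W_t)|\le\varepsilon/2+\rho_t$. Our choice of $T$ gives $\rho_T\le\varepsilon/2$, which completes the proof. □
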